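# The Exact Smoothness Needed for an Asymptotically Efficient Bandwidth under Relative Square Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The risk of a kernel density estimator is taken to be its mean integrated square error over a cube in $\mathbf R^d$, weighted by the reciprocal of the density. The density is assumed bounded, and bounded away from zero on the cube. The kernel is Hölder continuous, compactly supported and of order $k$. Marron showed that a modified likelihood approximates this risk over a restricted range of bandwidths when the density is Hölder continuous. We give a criterion that does so almost surely for all continuous densities and a large class of discontinuous ones. Under a nondegeneracy condition, its minimizer over all bandwidths is asymptotically efficient. The smoothness required is the least possible. For the nondegenerate densities in the Sobolev space $H^\alpha$, $\alpha>0$, an efficient bandwidth selector exists if and only if $\alpha\ge\min\{d/4,\ kd/(2k+d)\}$. On the line this threshold is $1/4$, whatever the order of the kernel.

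AMS Subject Classification: Primary 62G07, Secondary 62G20.

Keywords: Kernel estimator, bandwidth, cross-validation, relative error, discontinuous density, moment matching.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations from a density $f$ on $\mathbf R^d$. For a kernel $K$ and a bandwidth $h>0$, put $K_h(x)=h^{-d}K(x/h)$ and
$$\hat f(x,h)=n^{-1}\sum_{i=1}^nK_h(x-X_i).$$
Accuracy will be measured on a box where $f$ is bounded away from zero. After an affine change of variables this box is $I=[0,1]^d$. With the weight $w=1_I/f$, define
$$\mathrm{ISE}(h)=\int[\hat f(x,h)-f(x)]^2w(x)\,dx,\qquad \mathrm{MISE}(h)=E\,\mathrm{ISE}(h),\tag{1.1}$$
and $M_n=\inf_{h>0}\mathrm{MISE}(h)$. A *selector* $\hat h$ is a sequence of positive measurable functions of $X_1,\ldots,X_n$. It is *efficient* at $f$ if $\mathrm{MISE}(\hat h)/M_n\to1$ in probability.

For $d=1$, Marron (1984, Theorem 1; published version 1985) found a modified cross-validated likelihood $\hat L(h)$ such that
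$$\sup_{n^{-1+\delta}\le h\le n^{-\delta}}\frac{|-2n^{-1}\log\hat L(h)-R_n-\mathrm{MISE}(h)|}{\mathrm{MISE}(h)}\to0\tag{1.2}$$
in probability, where $R_n$ does not depend on $h$. His proof assumes that $f$ is Hölder continuous. Marron (1987) extended the theory to several dimensions and to other estimators. Van Es (1991) studied densities with kinks and jumps, and found that jumps spoil the optimality of the likelihood method.

More is known for other losses. For unweighted square error, the least squares cross-validation of Rudemo (1982) and Bowman (1984) is efficient at every bounded density (Stone (1984)). Oracle inequalities for that loss are given by Lerasle, Magalhães and Reynaud-Bouret (2016) and by Lacour, Massart and Rivoirard (2017). Kullback-Leibler loss is treated by Hall (1987) and by van der Laan, Dudoit and Keleş (2004). These results do not settle the problem for (1.1), where the weight is unknown and as rough as $f$.

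Stone's theorem might suggest that no smoothness is needed for (1.1). It turns out that a definite amount is needed, and this paper determines it on the Sobolev scale. Section 2 constructs a new criterion. Section 3 states the extension of (1.2) and a matching impossibility theorem for arbitrary selectors. Remarks follow in Section 4, and the proofs occupy Sections 5 to 7.

## 2. A further modification of cross-validation

Write $f_h=K_h*f$ and $b_h=f_h-f$. We begin with a simple instance of the phenomenon found by van Es, which shows why $\hat L$ has to be replaced. If $\hat f_{-j}$ is the estimator computed without $X_j$, and $K\ge0$, then
$$\log\hat L(h)=\sum_{j:\,X_j\in I}\log\hat f_{-j}(X_j,h)-n\int_I\hat f(x,h)\,dx .$$
Let $d=1$, and let $K$ be nonnegative, symmetric, bounded and compactly supported. Let $f$ equal $1/3$ on $[-\frac12,\frac12)$ and $2/3$ on $[\frac12,\frac32]$. Take $h=tn^{-1/4}$ with $t$ fixed. Bernstein's inequality gives $\max_j|\hat f_{-j}(X_j,h)-f_h(X_j)|=o_p(h)$. Chebyshev's inequality then gives
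$$-2n^{-1}\log\hat L(h)=\text{const}+2\int_I[b_h-f\log(1+b_h/f)]+o_p(h)=\text{const}+c_1h+o_p(h).$$
Here, with $y(x)=\frac13\int_x^\infty K$,
$$c_1=\int_0^\infty\!\int_0^{y(x)}2z\Big(\frac1{1/3+z}+\frac1{2/3-z}\Big)dz\,dx .$$
On the other hand $\mathrm{MISE}(h)=c_2h+o(h)$, where $c_2$ is obtained by replacing the parenthesis with its value at $z=0$. Thus $c_1<c_2$. Comparing $t=1$ with $t=2$ shows that, for $\delta<1/4$, (1.2) fails for every choice of $R_n$.

The natural remedy is least squares cross-validation with an estimated weight. The reciprocal of a histogram is of use only when its cells contain many observations. We shall need cells of volume much less than $1/n$, most of which are empty. On such cells, polynomials in the cell average of $f$ can still be estimated without bias. So we expand $1/f$ in polynomials, following an idea from the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)).

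To avoid using bounds on $f$, we take the classical Newton series
$$\frac1y=\sum_{j\ge1}q_j(y),\qquad q_j(y)=\frac1j\prod_{i<j}\Big(1-\frac yi\Big).\tag{2.1}$$
On any interval $[m,B]\subset(0,\infty)$ the product is $O(j^{-m})$, and $y\sum_{j\le J}q_j(y)=1-\prod_{i\le J}(1-y/i)$. This proves (2.1), and also
$$\sum_j\sup_{[m,B]}|q_j|<\infty.\tag{2.2}$$

Terms of low degree can be estimated on finer cells than terms of high degree, so each degree gets its own partition. Fix $\delta\in(0,1)$, let $n\ge16$, and put
$$N=\lfloor n/3\rfloor,\quad J=\lceil\log\log n\rceil,\quad N'=\lfloor N/J\rfloor,\quad r_j=\lceil n^{(1+\delta/(4j))/d}\rceil .$$
Choose disjoint nonrandom subsets $S_1,S_2,T_1,\ldots,T_J$ of $\{1,\ldots,n\}$, the first two of size $N$ and the others of size $N'$. Partition $I$ into $r^d$ equal cubes, called $r$-cells. Let $\Pi_r\phi$ equal the average of $\phi$ on each $r$-cell, and zero off $I$. Let $\hat g_{ij}$ be the histogram equal to $r_j^d\,\#\{l\in T_i:X_l\in D\}/N'$ on each $r_j$-cell $D$. The estimated weight and its expectation are
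$$\hat w=1_I\sum_{j=1}^J\frac1j\prod_{i<j}\Big(1-\frac{\hat g_{ij}}i\Big),\qquad \bar w=1_I\sum_{j=1}^Jq_j(\Pi_{r_j}f).\tag{2.3}$$

Let $\hat f_1,\hat f_2$ be the kernel estimators with bandwidth $h$ based on $S_1,S_2$. The criterion is
$$CV(h)=\int\hat f_1\hat f_2\hat w-\frac1N\sum_{i\in S_2}(\hat f_1\hat w)(X_i)-\frac1N\sum_{i\in S_1}(\hat f_2\hat w)(X_i)+\frac{\int K^2}{nh^d}.\tag{2.4}$$
Let $\hat h$ be any selector with $CV(\hat h)\le\inf_{h>0}CV(h)+1/n$ a.s. The final estimator $\hat f(x,\hat h)$ uses the whole sample.

## 3. Asymptotic Optimality Theorems

Two assumptions are in force throughout.

(3.1) For some unknown constants $0<m\le B$, $f\le B$ everywhere and $f\ge m$ on $I$.

(3.2) $K$ is compactly supported and Hölder continuous with some exponent $\gamma\in(0,1]$, and $\int K=1$.

The kernel may be negative in places and need not be symmetric. Its *order* $k$ is the least positive integer for which the polynomial $P_K(y)=\int(x\cdot y)^kK(x)\,dx$ is not identically zero. Such a $k$ exists because the Fourier transform of $K$ is analytic and nonconstant. Put
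$$\alpha^*=\min\Big\{\frac d4,\ \frac{kd}{2k+d}\Big\}.$$

With $|\cdot|$ denoting Lebesgue measure, the roughness of $f$ is measured by
$$\omega(\varepsilon,r)=|\{x\in I:|f(x)-\Pi_rf(x)|>\varepsilon\}| .$$
Hölder continuity of $f$ is replaced by the condition
$$\omega\big(\varepsilon,\lceil n^{(1+\eta)/d}\rceil\big)=o(n^{-1/2}+M_n)\quad\text{for all }\varepsilon,\eta>0.\tag{3.3}$$

**Theorem 1:** *Under (3.1)–(3.3), there are random variables $R_n$, not depending on $h$, such that*
$$\sup_{h>0}\frac{|CV(h)-R_n-\mathrm{MISE}(h)|}{\mathrm{MISE}(h)+n^{-1+\delta}}\to0\quad a.s.$$
*The same holds with $\mathrm{ISE}(h)$ in place of $CV(h)-R_n$, and this second assertion does not need (3.3).*

If $f$ is continuous on $I$, the left side of (3.3) is eventually zero. For $0<h\le n^{-\delta/d}$, Lemma A below gives $\mathrm{MISE}(h)\ge cn^{-1+\delta}$, so the extra term in the denominator can be dropped there. Thus $CV$ has the property (1.2) almost surely, with no modulus of continuity and no lower limit on $h$.

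Condition (3.3) allows much more. Let $\mathcal F(\alpha)$ be the class of bounded functions for which
$$\omega(\varepsilon,r)=O(r^{-2\alpha'})\quad\text{for all }\varepsilon>0\text{ and }\alpha'<\alpha .$$
Section 6 shows that this class contains the bounded members of $H^\alpha(\mathbf R^d)$ and their sums with bounded continuous functions. For $d=1$, the class $\mathcal F(1/4)$ also contains every bounded function with one-sided limits throughout $I$.

Call $f$ *nondegenerate* if

- $\int_Ib_h^2>0$ for every $h>0$, and
- the distribution $P_K(\partial)f$ is not identically zero in the interior of $I$.

This excludes densities for which the bias, or its leading term, vanishes on all of $I$. For $d=1$ it holds automatically if $f$ has no continuous version on $I$.

**Theorem 2:** *Under (3.1) and (3.2), condition (3.3) holds in each of the following cases:*

i) *$f\in\mathcal F(d/4)$;*

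ii) *$f$ is nondegenerate and $f\in\mathcal F(\alpha^*)$;*

iii) *$f$ is nondegenerate and $M_n=n^{-\beta+o(1)}$ for some $\beta>0$.*

*If $f$ is nondegenerate, (3.3) holds and $\delta<d/(2k+d)$, then*
$$\frac{\mathrm{MISE}(\hat h)}{M_n}\to1\quad\text{and}\quad\frac{\mathrm{ISE}(\hat h)}{\inf_{h>0}\mathrm{ISE}(h)}\to1\quad a.s.$$

No selector can lower the index $\alpha^*$.

**Theorem 3:** *Assume (3.2) and let $0<\alpha<\alpha^*$. There is $c=c(d,K,\alpha)>0$ with the following property. For every selector $\tilde h$ there is a nondegenerate density $f\in H^\alpha(\mathbf R^d)$, with $f\le1$ everywhere and $f\ge1/4$ on $I$, such that*
$$\limsup_nP\big[\mathrm{MISE}(\tilde h)\ge(1+c)M_n\big]\ge1/2 .$$
*This density is compactly supported and is infinitely differentiable except at one point.*

## 4. Remarks

**Remark 4.1.** The two terms in $\alpha^*$ have different origins. For $f\in H^\alpha$, the set on which the weight cannot be resolved has measure at most about $n^{-2\alpha/d}$. This set is harmless if its measure is small compared with the least possible risk, $n^{-2k/(2k+d)}$. It is also harmless unless two competing bandwidths give smoothed densities that differ by a fixed amount somewhere, and such a difference forces a risk of order at least $n^{-1/2}$. The resulting index $1/4$ is familiar from the estimation of integral functionals (Bickel and Ritov (1988), Birgé and Massart (1995)).

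**Remark 4.2.** Case iii) of Theorem 2 covers, for example, any nondegenerate $f$ with $\int_Ib_h^2=h^{a+o(1)}$ as $h\to0$, however small $a>0$ is. The obstacle in Theorem 3 is roughness that appears only at widely separated scales.

**Remark 4.3.** The criterion uses neither $m$, $B$ nor the smoothness of $f$, and $\delta$ can be fixed from $d$ and $k$ alone. The results are asymptotic. The series (2.1) may converge slowly, and no claim is made about moderate sample sizes.

## 5. Proof of Theorem 1

The letters $C,c$ denote positive constants not depending on $n$ or $h$. Lebesgue norms are written $|\cdot|_p$ and moment norms $\|\cdot\|_p$. Put
$$u=(nh^d)^{-1},\qquad s_f(h)=\int b_h^2w,\qquad A(h)=A_n(h)=s_f(h)+u\int K^2,$$
and $A^+(h)=A(h)+n^{-1+\delta}$. By (3.1) and (3.2),
$$|f_h|_\infty\le C,\qquad |f_h(x)-f_h(x')|\le C_KB\,(|x-x'|/h)^\gamma,\tag{5.1}$$
where $C_K$ depends only on $K$. The proof rests on three lemmas.

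**Lemma A:** *For each $\varepsilon>0$, $|\mathrm{MISE}(h)-A(h)|\le\varepsilon u+C_\varepsilon/n$ for all $n$ and $h$. Also $\mathrm{MISE}(h)\le CA(h)$, and $\inf_hA(h)\ge c/n$ with $c$ depending only on $K$ and $m$.*

**Lemma B:** *There are $R_n'$, not depending on $h$, such that almost surely, uniformly in $h>0$,*
$$CV(h)-R_n'-u\int K^2-\int b_h^2\bar w=o(A^+(h)),\qquad \mathrm{ISE}(h)-\mathrm{MISE}(h)=o(A^+(h)).$$

**Lemma C:** *Assume (3.3). Let $W(h)=\int b_h^2(\bar w-w)$, and choose $h_n$ with $A(h_n)\le2\inf_hA(h)$. Then $W(h)-W(h_n)=o(A(h))$ uniformly in $h>0$.*

Lemma A gives $\mathrm{MISE}-A=o(A^+)$ uniformly in $h$. Theorem 1 therefore follows with $R_n=R_n'+W(h_n)$.

**Proof of Lemma A:** We have
$$\mathrm{MISE}(h)=s_f(h)+u\iint K(y)^2f(x-hy)w(x)\,dy\,dx-n^{-1}\int f_h^2w .$$
Both displayed integrals are bounded. By continuity of translation in $L^1$, the double integral tends to $\int K^2$ as $h\to0$. For $h$ bounded away from zero, $u=O(1/n)$. This proves the first two assertions.

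If $h^d\ge2|K|_\infty/m$, then $|f_h|\le m/2$ and so $s_f(h)\ge m/4$. Otherwise $u\ge c/n$. This proves the third. ∎

**Proof of Lemma B:** As in Marron (1984), high moments are used on a grid and Hölder continuity between the grid points. For earlier comparisons of ISE with MISE, see Stone (1984) and Marron and Härdle (1986).

*Step 1: a moment bound.* For $S\subset\{1,\ldots,n\}$ put
$$\nu_S(\phi)=n^{-1}\sum_{i\in S}\Big[\phi(X_i)-\int\phi f\Big],\qquad z_S(x)=\nu_S(K_h(x-\cdot)).$$
For independent centered variables $Y_i$ and $p\ge2$, the inequality of Rosenthal (1970) states that
$$E\Big|\sum Y_i\Big|^p\le C_p\Big[\Big(\sum EY_i^2\Big)^{p/2}+\sum E|Y_i|^p\Big].$$
Since $f\le B$, it gives
$$\|\nu_S(\phi)\|_p\le C_p\big(n^{-1/2}|\phi|_2+n^{-1+1/p}|\phi|_p\big).\tag{5.2}$$
In particular $\|z_S(x)\|_p\le C_p(u^{1/2}+u^{1-1/p})\le C_p(u^{1/2}+u)$. Hence
$$E|1_Iz_S|_2^p\le E|1_Iz_S|_p^p\le C_p(u^{1/2}+u)^p.\tag{5.3}$$

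Let $S,S'$ be disjoint. Let $a$ be a function vanishing off $I$, with $|a|\le1$, which may depend on the observations outside $S$. Let $e$ be $b_h$ or $z_{S'}$, and let $Y$ be any of
$$\nu_S(ae),\qquad\int ae\,z_S,\qquad\nu_S(\Pi_r(ab_h^2)).\tag{5.4}$$
The second of these equals $\nu_S(\phi)$ with $\phi(y)=\int K_h(x-y)a(x)e(x)\,dx$. This convolution and $\Pi_r$ are bounded on $L^2$ and $L^p$, uniformly in $h$ and $r$.

Apply (5.2) conditionally on the observations outside $S$. Using (5.3), $|b_h|\le C$ and $|1_Ib_h|_2^2\le Bs_f(h)$, we obtain for $p\ge2/\delta$
$$\|Y\|_p\le C_p\big[n^{-1/2}(A^{1/2}+A)+n^{-1+1/p}\big]\le C_p\,n^{-\delta/2}A^+(h).\tag{5.5}$$
By Markov's inequality,
$$P\big[|Y|>n^{-\delta/3}A^+(h)\big]\le C_p\,n^{-p\delta/6}.\tag{5.6}$$

*Step 2: the size of the weight.* Every $r_j$-cell has probability at most $B/n$. So it contains $l=\lceil\log n\rceil$ or more observations with probability at most $B^l/l!$, which decreases faster than any power of $n$. There are only polynomially many such cells. Almost surely, for large $n$, it follows that
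$$\hat g_{ij}\le CJ(\log n)\,n^{\delta/(4j)}\quad\text{for all }i,j\le J .$$
Consequently, uniformly in $j\le J$, any product of at most $j$ factors of the form $1-\hat g_{ij}/i$ or $1-\Pi_{r_j}f/i$ is bounded in absolute value by
$$(CJ\log n)^Jn^{\delta/4}=n^{\delta/4+o(1)}.\tag{5.7}$$
In particular $|\hat w|\le n^{\delta/4+o(1)}$. By (2.2), $|\bar w|\le C$.

*Step 3: decompositions.* Put $e_l=\hat f_l-f=b_h+(n/N)z_{S_l}$ for $l=1,2$, and
$$R_n'=\int\hat wf^2-N^{-1}\sum_{i\in S_1\cup S_2}(\hat wf)(X_i).$$
Substitution in (2.4) gives
$$CV(h)-R_n'-u\int K^2=\int\hat we_1e_2-\frac nN\nu_{S_2}(\hat we_1)-\frac nN\nu_{S_1}(\hat we_2).$$
The right side is $\int b_h^2\hat w$ plus a bounded number of terms of the form (5.4), with $a=\hat w/|\hat w|_\infty$ and coefficients $O(|\hat w|_\infty)$. Here and below $0/0=0$.

Next telescope the difference between the $j$-th products in $\hat w$ and $\bar w$, changing one factor at a time. This writes $\int b_h^2(\hat w-\bar w)$ as a sum of at most $J^2$ terms
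$$-\frac1{ij}\int_Ib_h^2V_{ij}(\hat g_{ij}-\Pi_{r_j}f)=-\frac{n}{ijN'}\,\nu_{T_i}\big(\Pi_{r_j}(V_{ij}b_h^2)\big).$$
The product $V_{ij}$ of the remaining factors does not involve the observations in $T_i$, and it obeys (5.7). Also $n/N'\le CJ$. Hence the first remainder in Lemma B is a combination of $O(J^2)$ variables (5.4), with coefficients that are eventually at most $n^{\delta/4+o(1)}$.

For the second remainder, let $z=z_{\{1,\ldots,n\}}$ and
$$G_{ij}=\int[K_h(x-X_i)-f_h(x)][K_h(x-X_j)-f_h(x)]w(x)\,dx .$$
Then
$$\mathrm{ISE}-\mathrm{MISE}=2\int wb_hz+n^{-2}\sum_{i\ne j}G_{ij}+n^{-2}\sum_i(G_{ii}-EG_{ii}).$$
The first term is a constant multiple of a variable (5.4). By the usual decoupling identity, the second is the average of $4\int wz_Sz_{S^c}$ over all subsets $S$. So both obey (5.5). Since $0\le G_{ii}\le C(h^{-d}+1)$, Rosenthal's inequality bounds the $p$-norm of the third by $C_pn^{-1/2}(u+1/n)$. Thus (5.6) also holds for $Y=\mathrm{ISE}-\mathrm{MISE}$.

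*Step 4: the range $h\ge n^{-4/d}$.* Take $p$ large in (5.6) and use the Borel-Cantelli lemma. Since $\delta/4<\delta/3$, both assertions hold uniformly on any nonrandom set of polynomially many bandwidths.

Suppose $0<y'\le y\le n^{4/d}$ and $y-y'\le1$. The difference $K(xy)-K(xy')$ vanishes unless $|x|\le C/y'$. Therefore
$$\sup_x|y^dK(xy)-y'^dK(xy')|\le C(y^d-y'^d)+Cy'^{\,d-\gamma}(y-y')^\gamma\le Cn^4(y-y')^\gamma .$$
Each of $CV$, ISE, MISE, $A$ and $\int b_h^2\bar w$ is formed from $u$ and from averages, expectations or integrals over $I$ of expressions at most quadratic in $K_h$. The coefficients are polynomially bounded by Step 2. As functions of $y=1/h$, all these quantities therefore satisfy the same Hölder bound with $n^4$ replaced by a fixed power of $n$. A polynomially large grid in $1/h$ approximates them within $n^{-2}=o(A^+)$. This settles the present range.

*Step 5: the range $h<n^{-4/d}$.* For any fixed $C$, the probability that two of the first $n$ observations lie within $Cn^{-4/d}$ of each other is $O(n^{-2})$. Almost surely, for large $n$, the functions $K_h(\cdot-X_i)$ therefore have disjoint supports and vanish at the other observations, for all $h$ in this range. Then $CV(h)=u\int K^2$. Since $u\ge n^3$, $R_n'=O(n)$ and $\int b_h^2\bar w=O(1)$, the first assertion follows.

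On the same event,
$$\mathrm{ISE}(h)=\frac un\sum_i\int K(y)^2w(X_i+hy)\,dy+O(1).$$
Let $D_t(x)=\sup_{h<t}\int K(y)^2|w(x+hy)-w(x)|\,dy$. These functions are uniformly bounded, and tend to zero as $t\to0$ at every Lebesgue point of $w$. Apply the strong law to $D_t(X_i)$ for $t=1,\frac12,\frac13,\ldots$, and to $w(X_i)$, which has mean one. This gives $\mathrm{ISE}(h)/u\to\int K^2$ uniformly. By Lemma A, $\mathrm{MISE}(h)/u$ has the same uniform limit. ∎

**Proof of Lemma C:** Suppose a function $F$ oscillates by at most $\varepsilon/2$ on every $r$-cell. We have
$$f-\Pi_rf=(F-\Pi_rF)+(\mathrm{Id}-\Pi_r)(f-F),$$
and $\mathrm{Id}-\Pi_r$ is an orthogonal projection in $L^2(I)$. Chebyshev's inequality gives
$$\omega(\varepsilon,r)\le4\varepsilon^{-2}\int_I(f-F)^2.\tag{5.8}$$
If $r^d\ge n$, then by (5.1) the oscillation of $f_h$ on an $r$-cell is at most $Cu^{\gamma/d}$. When this is at most $\varepsilon/2$, use (5.8) with $F=f_h$. Otherwise $A(h)\ge c_\varepsilon$. In both cases $\omega(\varepsilon,r)\le C_\varepsilon A(h)$, so
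$$\omega(\varepsilon,r)\le C_\varepsilon\inf_hA_n(h)\quad\text{whenever }r^d\ge n.\tag{5.9}$$
Neither (5.8) nor (5.9) uses (3.3).

Now fix $\varepsilon>0$. By (2.1), (2.2) and the uniform continuity of each $q_j$ on $[m,B]$, there are $j_0$ and $\varepsilon'>0$ such that, for large $n$, $|\bar w-w|\le\varepsilon$ outside the set
$$Z_n=\bigcup_{j\le j_0}\{x\in I:|f-\Pi_{r_j}f|>\varepsilon'\}.$$
By (5.9) and (3.3),
$$|Z_n|\le C_\varepsilon\inf_hA(h),\qquad |Z_n|=o(n^{-1/2}+M_n).\tag{5.10}$$

Put $\Delta(h)=\sup_I|f_h-f_{h_n}|\le C$. Use $b_h^2-b_{h_n}^2=(f_h-f_{h_n})(b_h+b_{h_n})$ and the Cauchy-Schwarz inequality on $Z_n$. Since $A(h_n)\le2A(h)$, this gives
$$\frac{|W(h)-W(h_n)|}{A(h)}\le3B\varepsilon+C\Delta(h)\Big(\frac{|Z_n|}{A(h)}\Big)^{1/2}.\tag{5.11}$$
Fix $\zeta>0$ and distinguish two cases.

*Case 1: $\Delta(h)\le\zeta$.* By (5.10), the last term of (5.11) is at most $C_\varepsilon\zeta$.

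*Case 2: $\Delta(h)>\zeta$.* Let $h'=\min(h,h_n)$. By (5.1), $|f_h-f_{h_n}|>\zeta/2$ on a subset of $I$ of measure at least $c_\zeta\min(h',1)^d$. Since $\int_I(f_h-f_{h_n})^2\le6BA(h)$, we get
$$A(h)\ge c_\zeta\min(h',1)^d .$$
The variance terms of $A(h)$ and $A(h_n)$ give $A(h)\ge c/(nh'^d)$. Together these imply $A(h)\ge c_\zeta n^{-1/2}$. Also $A(h)\ge cM_n$ by Lemma A. So by (5.10) the last term of (5.11) tends to zero uniformly over such $h$.

Let $n\to\infty$, then $\zeta\to0$, then $\varepsilon\to0$. This proves Lemma C and Theorem 1. ∎

## 6. Proof of Theorem 2

We first show that, for nondegenerate $f$,
$$M_n\ge cn^{-2k/(2k+d)}\ \text{ for large }n,\qquad\sup_{h>0}\Big|\frac{\mathrm{MISE}(h)}{A(h)}-1\Big|\to0.\tag{6.1}$$
Choose a smooth $\phi$, compactly supported in the interior of $I$, with $\int fP_K(\partial)\phi\ne0$. Taylor's formula applied to $\phi$ gives
$$\int\phi b_h=\frac{h^k}{k!}\int fP_K(\partial)\phi+O(h^{k+1}).$$
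Hence $s_f(h)\ge ch^{2k}$ for small $h$. The function $s_f$ is continuous and positive, and it tends to $\int_If$ as $h\to\infty$. Thus $s_f(h)\ge c\min(h,1)^{2k}$ for all $h$, and $\inf_hA(h)\ge cn^{-2k/(2k+d)}$. Lemma A now gives (6.1).

If $f\in\mathcal F(\alpha)$, take $\alpha'<\alpha$ with $\alpha'(1+\eta)>\alpha$. This shows that the left side of (3.3) is $o(n^{-2\alpha/d})$, which proves i). Case ii) follows from (6.1), because
$$n^{-2\alpha^*/d}=\max\{n^{-1/2},\,n^{-2k/(2k+d)}\}.$$
For iii), let $r=\lceil n^{(1+\eta)/d}\rceil$, and use (5.9) and (6.1) at sample size $r^d$. Then
$$\omega(\varepsilon,r)\le C_\varepsilon M_{r^d}=n^{-\beta(1+\eta)+o(1)}=o(M_n).$$

If $\delta<d/(2k+d)$, then $n^{-1+\delta}=o(M_n)$ by (6.1). Theorem 1 then says that both $CV(h)-R_n$ and $\mathrm{ISE}(h)$ equal $(1+o(1))\mathrm{MISE}(h)$, uniformly in $h$, almost surely. The two limits follow from the definition of $\hat h$. ∎

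It remains to check the examples of members of $\mathcal F(\alpha)$ given in Section 3. The class is closed under addition, by the triangle inequality, and contains the bounded continuous functions.

Let $f\in H^\alpha$ be bounded. Take a Schwartz function $\phi$ whose Fourier transform is one near zero, and let $F=\phi_{t/r}*f$, with $\phi$ scaled like $K$. Then $|\nabla F|\le Cr/t$, and Plancherel's theorem gives $|f-F|_2^2\le C(t/r)^{2\alpha}$. For $t$ large and fixed, (5.8) gives $\omega(\varepsilon,r)=O(r^{-2\alpha})$.

Finally, a function on $[0,1]$ with one-sided limits is uniformly within $\varepsilon/2$ of a step function. Hence it has $\omega(\varepsilon,r)=O(1/r)$.

## 7. Proof of Theorem 3

We use mixtures of independent bumps, as in Birgé and Massart (1995), with amplitudes whose low moments agree. Moment matching is the method of Lepski, Nemirovski and Spokoiny (1999); see Goldenshluger and Lepski (2020) for its use with densities. Combining examples for many sample sizes into one density is also a standard device; compare Devroye (1983).

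Let $\mathcal G$ be the class of infinitely differentiable, compactly supported densities that are at most $1$ everywhere and at least $1/4$ on $I$. Write $A_g$ for the function $A$ formed from the density $g$.

**Lemma D:** *There is $c=c(d,K,\alpha)>0$ with the following property. Let $g\in\mathcal G$ equal $1/2$ on an open ball $U\subset I$, let $\tilde h$ be a selector, and let $\varepsilon>0$. For every sufficiently large $n$ there is $p\in C_c^\infty(U)$ such that*
$$g+p\in\mathcal G,\qquad\sup p-\inf p\ge\tfrac1{32},\qquad\|p\|_{H^\alpha}+|p|_1\le\varepsilon,$$
$$P_{g+p}\big[A_{g+p}(\tilde h)\ge(1+3c)\inf_hA_{g+p}(h)\big]\ge\tfrac12-\varepsilon .$$

To deduce the theorem, take $g_0\in\mathcal G$ equal to $1/2$ on $I$. Take balls $U_1,U_2,\ldots$ in $I$, with disjoint closures, shrinking to an interior point. Put $n_0=1$. Apply Lemma D successively to $g_{i-1}$ and $U_i$, with $\varepsilon=2^{-i}n_{i-1}^{-2}$, to obtain $n_i>n_{i-1}$ and $g_i=g_{i-1}+p_i$. Then $f=g_0+\sum_ip_i$ is a density in $H^\alpha$ with the stated bounds and differentiability.

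Since $f$ oscillates by at least $1/32$ on each $U_i$, it has no continuous version on $I$. Each $f_h$ is continuous, so $\int_Ib_h^2>0$. On $U_1$ we have $P_K(\partial)f=P_K(\partial)p_1$, and taking Fourier transforms shows that this is not identically zero. Thus $f$ is nondegenerate.

By construction $|f-g_i|_1\le n_i^{-2}$. So the laws of samples of size $n_i$ from $f$ and $g_i$ differ by at most $1/n_i$ in total variation. The map $(x,y)\mapsto(x-y)^2/y$ is Lipschitz for bounded $x$ and $y\in[\frac14,1]$. Hence, by Young's inequality,
$$\sup_h|s_f(h)-s_{g_i}(h)|\le Cn_i^{-2}.$$
By the last assertion of Lemma A, $A_f/A_{g_i}\to1$ uniformly in $h$ at the sample sizes $n_i$. Together with (6.1), this proves Theorem 3.

**Proof of Lemma D:** Translate coordinates so that $U$ is centered at zero.

*Step 1: three scales.* Choose $\beta,\eta>0$ and an integer $Q$ with
$$\frac{2\alpha(1+\eta)}d<\beta<\min\Big\{\frac12,\frac{2k}{2k+d}\Big\},\qquad 2Q\eta>1+\eta .$$
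Constants $\Lambda>0$ and $\tau\in(0,1/8]$ will be fixed in Step 5. Define $\lambda,\rho,\ell$ by
$$\lambda^d=n^{-\beta},\qquad\frac{\int K^2}{n\rho^d}=\Lambda\lambda^d,\qquad\ell^d=n^{-1-\eta}.$$
The choice of $\beta$ and $\eta$ gives
$$\ell/\rho\to0,\qquad\rho/\lambda\to0,\qquad\rho^{2k}/\lambda^d\to0,\qquad\lambda^{d/2}\ell^{-\alpha}\to0.\tag{7.1}$$

Fix a smooth even function $\chi$, supported in the unit ball, with $0\le\chi\le1=\chi(0)$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $\int\psi=0$. Write $y^+=\max(y,0)$. For numbers $\xi_z\in[-1,1]$, $z\in\mathbf Z^d$, put
$$v(x)=\tfrac18\chi(x/\lambda)\sin(x_1/\rho),\qquad p_\xi(x)=v(x)+\tau\sum_z\xi_z\,v(\ell z)^+\,\psi(x/\ell-z),\tag{7.2}$$
and $f^\xi=g+p_\xi$.

We have $\int p_\xi=0$ and $|p_\xi|\le1/4$. For large $n$ the support of $p_\xi$ lies in $\{|x|\le2\lambda\}\subset U$, so $f^\xi\in\mathcal G$. The derivatives of $p_\xi$ of order $j$ are $O(\ell^{-j})$. Interpolation between integer Sobolev norms gives
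$$\|p_\xi\|_{H^\alpha}\le C\lambda^{d/2}\ell^{-\alpha}\to0 .$$
Also $|p_\xi|_1\to0$. Both limits are uniform in $\xi$.

*Step 2: two indistinguishable priors.* Let $\mu_0$ be the law of $\cos\varphi$ for $\varphi$ uniform on $[0,2\pi)$. Let $\mu_1$ be its law for $\varphi$ uniform on $\{\pi l/Q:0\le l<2Q\}$. The expansion
$$\cos^j\varphi=2^{-j}\sum_l\binom jle^{i(2l-j)\varphi}$$
shows that the $j$-th moments of the two laws agree when $j<2Q$ or $j$ is odd. For even $j\ge2Q$, the moment of $\mu_1$ is strictly larger.

Under prior $\theta\in\{0,1\}$, let the $\xi_z$ be independent with law $\mu_\theta$, and let $\mathbf P_\theta$ be the resulting marginal law of the sample. The likelihood $\prod_if^\xi(x_i)$ is a polynomial in the $\xi_z$. Its degree in $\xi_z$ is at most the number of sample points in the cell $\ell(z+[0,1)^d)$. So the two marginal densities coincide unless some cell with $v(\ell z)>0$ contains at least $2Q$ points. There are at most $\ell^{-d}$ such cells, each of probability at most $\ell^d$. Hence
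$$\sup_E|\mathbf P_0(E)-\mathbf P_1(E)|\le\ell^{-d}(n\ell^d)^{2Q}=n^{1+\eta-2Q\eta}\to0.\tag{7.3}$$

*Step 3: large bandwidths.* For large $n$, the set $D=\{v\ge1/16\}$ has measure at least $c_\chi\lambda^d$, where $c_\chi>0$ depends only on $\chi$. For $x\in D$, let $x'=x+(\pi\rho,0,\ldots,0)$. Then $v(x')\le0$. The second term of (7.2) is at most $1/64$ in absolute value, so
$$f^\xi(x)-f^\xi(x')=p_\xi(x)-p_\xi(x')\ge1/32 .$$
This gives the required oscillation of $p_\xi$.

By (5.1) there is $T$, depending only on $K$, such that the values of $K_h*f^\xi$ at $x$ and $x'$ differ by at most $1/64$ whenever $h\ge T\rho$. The absolute biases at $x$ and $x'$ then sum to at least $1/64$. Integrating their squares over $D$ gives, for large $n$,
$$s_{f^\xi}(h)\ge c_0\lambda^d\quad\text{for all }\xi\text{ and all }h\ge T\rho,\tag{7.4}$$
where $c_0>0$ depends only on $\chi$.

*Step 4: the limiting bias.* Let $\kappa(t)=\int K(y)e^{-ity_1}dy$. For $|y|\le1/8$ and real $a$, define
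$$F_\theta(a,y)=\int\!\!\int_{[0,1]^d}\frac{[a-y-\tau y^+\xi\psi(x)]^2}{\frac12+y+\tau y^+\xi\psi(x)}\,dx\,\mu_\theta(d\xi),$$
$$\Psi_\theta(t)=\int_{\mathbf R^d}\frac1{2\pi}\int_0^{2\pi}F_\theta\Big(\tfrac18\chi(x)\,\mathrm{Im}(\kappa(t)e^{i\varphi}),\ \tfrac18\chi(x)\sin\varphi\Big)d\varphi\,dx .$$
We claim that, for each fixed $t_0\in(0,T)$,
$$\sup_{t_0\le t\le T}|\lambda^{-d}s_{f^\xi}(t\rho)-\Psi_\theta(t)|\to0\quad\text{in probability under prior }\theta.\tag{7.5}$$

Let $h=t\rho$. For large $n$, both $p_\xi$ and $K_h*p_\xi$ vanish outside $\{|x|\le2\lambda\}$, and $K_h*g=g=1/2$ on this ball. The rest of $I$ contributes $O(\rho^{2k})=o(\lambda^d)$ to $s_{f^\xi}(h)$, because $g$ is smooth and $K$ has order $k$.

Since $\int\psi=0$ and $K$ is Hölder continuous, each bump in (7.2) contributes $O((\ell/h)^{d+\gamma})$ to $K_h*p_\xi(x)$. Only $O((h/\ell)^d)$ bumps contribute at a given $x$. Also $K_h*v=a_t+O(\rho/\lambda)$, where
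$$a_t(x)=\tfrac18\chi(x/\lambda)\,\mathrm{Im}(\kappa(t)e^{ix_1/\rho}).$$
Therefore, uniformly in $\xi$ and $t$,
$$s_{f^\xi}(t\rho)=\int\frac{(a_t-p_\xi)^2}{\frac12+p_\xi}+o(\lambda^d).\tag{7.6}$$

Fix $t$. On each cell replace $a_t(x)$ and $v(x)$ by their values at $\ell z$. This changes the integral by $O(\lambda^d\ell/\rho)$. The result is a sum of $O((\lambda/\ell)^d)$ independent terms of size $O(\ell^d)$, so its variance is $o(\lambda^{2d})$. Its mean is
$$\ell^d\sum_zF_\theta(a_t(\ell z),v(\ell z))=\int F_\theta(a_t,v)+O(\lambda^d\ell/\rho)=\lambda^d[\Psi_\theta(t)+o(1)].$$
The last equality follows by rescaling $x$ by $\lambda$ and averaging over the periodic variable, whose frequency $\lambda/\rho$ tends to infinity. This proves convergence for fixed $t$. The integral in (7.6) is Lipschitz in $t$ with constant $O(\lambda^d)$, uniformly in $\xi$, so (7.5) follows.

*Step 5: the two priors require different bandwidths.* Expanding the square in $F_\theta$ gives
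$$F_1(a,y)-F_0(a,y)=(\tfrac12+a)^2\,\Gamma(y),$$
where
$$\Gamma(y)=\sum_{j\ge2Q,\ j\text{ even}}\frac{(\tau y^+)^j}{(\frac12+y)^{j+1}}\int\psi^j\int\xi^j\,(\mu_1-\mu_0)(d\xi).$$
By Step 2, $\Gamma(y)>0$ for $y>0$, and $\Gamma(y)=0$ otherwise.

At $t=0$ the two arguments of $F_\theta$ in the definition of $\Psi_\theta$ are equal. As $t\to\infty$ the first argument tends to zero, by the Riemann-Lebesgue lemma. Hence $(\Psi_1-\Psi_0)(0)$ is strictly larger than the limit of $\Psi_1-\Psi_0$ at infinity. Each $\Psi_\theta$ is a quadratic polynomial in $\mathrm{Re}\,\kappa$ and $\mathrm{Im}\,\kappa$, so it is real analytic. It follows that the set
$$\mathcal Z=\{t>0:\Psi_1'(t)=\Psi_0'(t)\}$$
is at most countable.

Since $\Psi_\theta(0)\le C\tau^2$, we can fix $\tau$, and then $t_1\in(0,T)$, so that $\Psi_\theta(t_1)\le c_0/4$ for both $\theta$. Next fix
$$\Lambda\in(0,c_0t_1^d/4)\setminus\{t^{d+1}\Psi_0'(t)/d:\ t\in\mathcal Z\}.$$
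Define $t_0<t_1$ by $\Lambda t_0^{-d}=c_0$, and put
$$\Phi_\theta(t)=\Psi_\theta(t)+\Lambda t^{-d},\qquad m_\theta=\min_{[t_0,T]}\Phi_\theta\in(0,c_0/2].$$
We have $\Phi_\theta(t_0)\ge c_0$, and $\Phi_\theta(T)\ge c_0$ by (7.4) and (7.5). So all minimizers are interior. A common minimizer $t$ of $\Phi_0$ and $\Phi_1$ would lie in $\mathcal Z$ and satisfy $\Lambda=t^{d+1}\Psi_0'(t)/d$, which has been excluded. By compactness there is $c\in(0,1/4)$ for which the two sets
$$G_\theta=\{t\in[t_0,T]:\Phi_\theta(t)<(1+4c)m_\theta\},\qquad\theta=0,1,$$
are disjoint. None of these choices involves $g$, $U$ or $\tilde h$.

*Step 6: conclusion.* If $h/\rho\notin[t_0,T]$, then $A_{f^\xi}(h)\ge c_0\lambda^d\ge2m_\theta\lambda^d$. This follows from the variance term for small $h$ and from (7.4) for large $h$. Combining it with (7.5), we find that with probability tending to one under prior $\theta$,
$$A_{f^\xi}(h)\ge(1+3c)\inf_{h'}A_{f^\xi}(h')\quad\text{for every }h\text{ with }h/\rho\notin G_\theta .$$
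Since $G_0$ and $G_1$ are disjoint, (7.3) gives
$$\mathbf P_0[\tilde h/\rho\notin G_0]+\mathbf P_1[\tilde h/\rho\notin G_1]\ge1-o(1).$$
So, under one of the priors, the probability in Lemma D has average at least $1/2-o(1)$. For large $n$ some $\xi$ therefore makes it at least $1/2-\varepsilon$, and we take $p=p_\xi$. This proves Lemma D and Theorem 3. ∎
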